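# Beyond 1/2 in Two Passes: Linear-Time Subset Selection From Data Streams Under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function under a knapsack constraint when the n elements arrive in a stream and have arbitrary real costs. The published streaming algorithms for this problem stop at the ratio $1/2-\epsilon$, whether they use one pass or several. We give a deterministic algorithm that achieves the ratio $0.52$ in two passes, with $O(n)$ oracle queries and $O(k)$ space, where k is the largest size of a feasible set. It respects the budget exactly and assumes nothing about the costs. Two passes are necessary, since one pass cannot beat $1/2$ in small space.

We also show that, for every p, the ratio $1-(p/(p+1))^p-\epsilon$ is achievable in p passes with $O_{p,\epsilon}(n)$ queries and $O_{p,\epsilon}(k)$ space if the budget may be exceeded by a factor $1+\epsilon$. This matches the known p-pass ratio for a cardinality constraint.

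**Keywords:** streaming algorithm, submodular maximization, knapsack constraint, query complexity

## 1 Introduction

Choosing a summary of a large dataset under a budget is commonly modelled as monotone submodular maximization subject to a knapsack constraint (the **SMKC** problem). When the data does not fit in memory, an algorithm should read it a few times, store little of it, and spend constant time on each element.

The paper [1] obtained such algorithms without any assumption on the costs. Its OneStream has ratio $1/8-\epsilon$ in one pass, and its MultiStream has ratio $1/2-\epsilon$ in three passes. Hajiaghayi, Mittal and Monemizadeh [6] have since reached $1/2-\epsilon$ in one pass with $O_\epsilon(1)$ queries per element. This ratio is optimal, because a one-pass algorithm that beats $1/2$ by a constant needs memory nearly linear in n, even for unit costs [5].

For unit costs, further passes help. Two passes give $5/9$, and p passes give

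$$\rho_p:=1-\left(\frac{p}{p+1}\right)^p,$$

up to an arbitrarily small loss [16]. For general costs, the multi-pass algorithms of [1, 7, 9] have no better ratio than a single pass. This leaves two questions.

- Does a second pass suffice to beat $1/2$ for arbitrary costs, in linear time and $O(k)$ space?
- How much of the tradeoff $\rho_p$ survives when one element may use a constant fraction of the budget B?

### 1.1 Our Contributions

- Our main algorithm, TwoStream, is deterministic and returns a feasible $0.52$-approximation in two passes, with $O(n)$ queries and $O(k)$ space (Theorem 5.6). Compared with MultiStream, it has a larger ratio and uses one pass fewer, with the same linear dependence on n and k.
- Our second algorithm, TableStream, achieves $\rho_p-\epsilon$ in p passes with cost at most $(1+\epsilon)B$ (Theorem 4.2). The ratios $\rho_p$ are $5/9$ for two passes and $37/64$ for three, and they tend to $1-1/e$. If an optimal solution contains m disjoint subsets of cost at least $\epsilon B$ each, the excess cost can be removed at the loss of a factor $1-1/m$ (Corollary 4.3).

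We do not obtain $5/9$ with the exact budget on all instances. Also, both algorithms enumerate a very large constant number of guesses. They are theoretical results, and we report no experiments.

**Table 1: Streaming algorithms for the SMKC problem.**

| Passes | Reference | Ratio | Cost | Space | Queries |
|---|---|---|---|---|---|
| 1 | [8]* | $2/5-\epsilon$ | $B$ | $O_\epsilon(B\log^4B)$ | $O_\epsilon(n\log^4B)$ |
| 1 | [1] | $1/8-\epsilon$ | $B$ | $O(k\log\frac1\epsilon)$ | $O(n)$ |
| 1 | [6] | $1/2-\epsilon$ | $B$ | $O_\epsilon(k)$ | $O_\epsilon(n)$ |
| 2 | [7]* | $1/2-\epsilon$ | $B$ | $O(\frac k\epsilon\log B)$ | $O(\frac n\epsilon\log B)$ |
| 3 | [1] | $1/2-\epsilon$ | $B$ | $O(\frac k\epsilon\log\frac1\epsilon)$ | $O(\frac n\epsilon\log\frac1\epsilon)$ |
| **2** | **Theorem 5.6** | **0.52** | $B$ | $O(k)$ | $O(n)$ |
| p | **Theorem 4.2** | $\rho_p-\epsilon$ | $(1+\epsilon)B$ | $O_{p,\epsilon}(k)$ | $O_{p,\epsilon}(n)$ |

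\*These results assume that every cost is at least 1.

### 1.2 Challenges and Techniques

A density threshold can leave much of the budget unused when elements are expensive. We therefore reserve a slot for each expensive element of an optimal solution. Each pass fills a $1/p$ fraction of the slot with the first element that matches a guessed cost and marginal gain. Fractional slots come from the offline algorithm of Ene and Nguyen [4], and matching guessed gains in arrival order comes from Huang et al. [10].

Cheap elements are taken whole. Their threshold rises when the algorithm spends faster than the optimum and falls when it spends more slowly. We analyze this rule with a quadratic potential, as in drift arguments for queues [15].

Real costs can only be guessed approximately, so these steps may exceed the budget slightly. The excess is easy to remove unless the optimum consists of a few expensive elements and a remainder of negligible cost. In that case we leave one slot empty, and we recover part of the loss in two ways. First, each pass chooses separately which half-slot to skip, and rounding merges the two empty halves. Second, each element is chosen from a short list of candidates, one of which must complement the rest of the optimum (Lemma 5.2). Optima with at most three expensive elements need separate arguments.

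The proofs of the lemmas are in Appendix A.

## 2 Related Work

### 2.1 Algorithms for the SMKC Problem

Offline, the optimal ratio $1-1/e$ is due to Sviridenko [17], and it is now attainable with $O(n^2)$ queries [12]. Ene and Nguyen [4] obtain $1-1/e-\epsilon$ in nearly linear time. Li et al. [14] obtain $1/2-\epsilon$ in linear time. The single-pass ratio rose from $4/11-\epsilon$ [11] to $2/5-\epsilon$ [8] and then to $1/2-\epsilon$ [6]. The constants in [6] come from Ramsey's theorem. Our proofs do not use that result.

### 2.2 Streaming Algorithms for Other Constraints

For a cardinality constraint, Norouzi-Fard et al. [16] obtain $\rho_p$, and Kuhnle [13] obtains $1-1/e-\epsilon$ with $O(1/\epsilon)$ passes in linear time. For cardinality and matroid constraints, $\Theta(1/\epsilon)$ passes are necessary and sufficient for the latter ratio [6]. Storing more candidates than can be used, so that one of them suits an unknown future, appears in the two-player protocols of [5]. Lemma 5.2 is in the same spirit.

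## 3 Problem Statement

The input is a ground set $\mathcal N$ of n elements, a monotone submodular function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$, a budget $B>0$, and costs $c(e)\in[0,B]$. The SMKC problem is

$$\max\{f(S): S\subseteq\mathcal N,\ c(S)\le B\},\qquad c(S)=\sum_{e\in S}c(e).$$

Let O be an optimal solution and k the largest size of a feasible set. The elements arrive in an arbitrary order, which is the same in every pass. Neither n nor k is known in advance. As in [1], time is the number of value queries, and infeasible sets may be queried. Space counts stored elements and numbers.

For a set function g we write $g(X\mid Y)=g(X\cup Y)-g(Y)$. We identify e with $\{e\}$ and write $X+e$ for $X\cup\{e\}$. Subtracting $f(\emptyset)$ lets us assume that $f(\emptyset)=0$.

Call an instance *normalized* if $B=1$, $f\le1$ and $f(O)=1$. The next lemma reduces the problem to normalized instances without an extra pass. It combines the lazy guessing of [2] with a running estimate in the style of [1, 13].

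**Lemma 3.1.** *Let $0<\epsilon\le1/3$. Consider a p-pass algorithm for instances with $B=1$ and $f\le1$. Suppose that it always returns a set of cost at most b, and that this set has value at least $\rho$ if the instance is normalized. Then there is a p-pass algorithm for general instances that returns a set of cost at most $bB$ and value at least $(1-2\epsilon)\rho f(O)$. Its space and its queries per element grow by a factor $O(\frac1\epsilon\log\frac1\epsilon)$, plus $O(k)$ space and $O(1)$ queries per element.*

From now on $B=1$ and $f\le 1$, and all lemmas concern normalized instances.

## 4 The Multi-Pass Streaming Algorithm

### 4.1 Algorithm Design

A *table* x consists of a set S and a list of *slots*. Each slot has p *cells*, one for each pass, and a cell is empty or holds one element. A *realization* of x is the union of S with the contents of one cell from each slot. Let $R_x$ be the realization obtained by choosing these cells uniformly and independently, and put

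$$F_x(W)=\mathbb E[f(R_x\cup W)],\qquad F(x)=F_x(\emptyset).$$

The algorithm computes these values exactly by listing all realizations. The function $F_x$ is monotone and submodular. Its marginals can only decrease when S grows or a cell is filled.

If $x'$ arises from x by writing e into an empty cell, then for every W,

$$F_{x'}(W)\ge F_x(W)+\tfrac1pF_x(e\mid W).\tag{1}$$

Indeed, the cell is chosen with probability $1/p$. In that event e contributes its marginal with respect to W, S and the other slots, whose expectation is at least $F_x(e\mid W)$.

The table is changed by two kinds of *instructions*, which use parameters $\xi,\kappa,\sigma>0$. An element is *light* if its cost is at most $\sigma$, and *heavy* otherwise.

- **Pick**$(b;t_1,\dots,t_l)$ finds elements $e_1,\dots,e_l$ in turn. Here $e_i$ is the next arriving element e with
$$c(e)\le b,\qquad F_x(e\mid\emptyset)\ge t_1,\qquad F_x(e\mid\{e_1,\dots,e_{i-1}\})\ge t_i.$$
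The instruction *selects* $e_l$ and puts it in a specified destination, which is either S or the current pass's cell of some slot. The cap $b\le2$ is a multiple of $\kappa$, and each $t_i\in[0,1]$ is a multiple of $\xi$.
- **Block**$(\theta)$ starts with $A=\emptyset$ and adds to A each arriving light element e with $F_x(e\mid A)\ge\theta c(e)$. As soon as $F_x(A\mid\emptyset)\ge\xi$, it adds A to S and finishes.

A *plan* lists a sequence of instructions for each pass. Each instruction starts reading just after the element at which its predecessor finished. A plan is abandoned if a pass ends before its instructions finish, if it writes to an occupied cell, or if $c(S)>2$.

Suppose that o has not yet arrived in the current pass. We call e a *proxy* for o if e arrives after the current position and no later than o, and

$$c(e)\le c(o)+\kappa,\qquad F_x(e\mid\emptyset)\ge F_x(o\mid\emptyset)-\xi.$$

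Some Pick with $l=1$ always selects a proxy. To obtain it, round $c(o)$ up to get b and round $F_x(o\mid\emptyset)$ down to get $t_1$, so that o itself passes the test.

> **Algorithm 1: TableStream**$(p,\epsilon)$
>
> 1. Set $\beta=\epsilon/6$, $\Lambda=8p/\epsilon^2$, $\sigma=\beta/(p\Lambda)$, $\xi=\beta\sigma$ and $\kappa=\epsilon\sigma/2$.
> 2. Consider all plans with at most $1/\xi+p/\sigma$ instructions, in which every Pick has $l=1$ and every $\theta$ is a multiple of $\beta$ in $[\beta,\Lambda]$.
> 3. Execute these plans in parallel, each on its own empty table with $\lfloor1/\sigma\rfloor$ slots.
> 4. Return the best realization of cost at most $1+\epsilon$.

### 4.2 Theoretical Analysis

Assign a slot to each heavy element of O, and let $O_{\rm light}$ be the set of light elements of O. Since every plan is executed, it suffices to construct one good plan with knowledge of O. The next lemma does this for one pass. It bounds the remaining gap by p times the gain of the pass.

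**Lemma 4.1.** *Suppose that a pass starts with table x, that its cells are empty, and that $c(S)\le 2-(1+\epsilon/2)/p$. There is a sequence of instructions allowed by Algorithm 1 that produces a table $x'$ with the following properties.*

1. *There is one Pick for each heavy $o\in O$. It writes an element of cost at most $c(o)+\kappa$ into the slot of o.*
2. *The Blocks add cost at most $(c(O_{\rm light})+\epsilon/2)/p$ to S.*
3. $1-F(x')\le p\,(F(x')-F(x))+\epsilon$.

**Theorem 4.2.** *For every integer $p\ge1$ and $0<\epsilon\le1/3$, there is a deterministic p-pass algorithm that returns a set S with $c(S)\le(1+\epsilon)B$ and $f(S)\ge(\rho_p-\epsilon)f(O)$. It uses $Cn$ queries and $Ck$ space, where $C=2^{\mathrm{poly}(p/\epsilon)}$.*

*Proof.* Apply Lemma 4.1 to the passes in turn. Its hypothesis on $c(S)$ holds by item 2. Every Block raises $F\le1$ by at least $\xi$, so the resulting plan is short enough to be executed. By items 1 and 2, every realization of its final table costs at most $c(O)+\kappa/\sigma+\epsilon/2\le1+\epsilon$.

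Let $r_j$ be the value of $1-F$ after pass j, with $r_0=1$. Item 3 gives $r_j\le(pr_{j-1}+\epsilon)/(p+1)$, and hence $r_p\le(p/(p+1))^p+\epsilon$. Some realization therefore has value at least $\rho_p-\epsilon$.

There are $2^{\mathrm{poly}(p/\epsilon)}$ plans. Each evaluates $F_x$ a constant number of times per arrival, using at most $p^{1/\sigma}$ queries each time. Each stores at most $p/\sigma$ elements in cells. Its other elements have total cost $O(1)$, so they split into $O(1)$ feasible sets. Lemma 3.1 and a rescaling of $\epsilon$ finish the proof. □

**Corollary 4.3.** *Suppose that O contains m disjoint subsets of cost at least $\epsilon B$ each. Run with budget $(1-\epsilon)B$, the algorithm of Theorem 4.2 returns a set of cost at most B and value at least $(1-1/m)(\rho_p-\epsilon)f(O)$.*

*Proof.* Call the subsets $P_1,\dots,P_m$. Submodularity gives $\sum_if(P_i\mid O\setminus P_i)\le f(O)$. So some $O\setminus P_i$ has value at least $(1-1/m)f(O)$, and it fits the reduced budget. □

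## 5 The Two-Pass Streaming Algorithm

### 5.1 Algorithm Design

In this section $p=2$, $\xi=10^{-6}$, $\gamma=\xi/100$ and $\delta=\gamma^{16}$. The call in Step 1 below uses its own parameters.

We need one subroutine, **Sieve**$(g,v,w)$. Here g is monotone and submodular with $g(\emptyset)=0$, the target v is positive, and the allowance $w\ge0$ may increase during the pass. Sieve starts with $Y=\emptyset$ and treats each arriving e with $c(e)\le w$ as follows.

- If $g(e)\ge v$, it returns $\{e\}$.
- Otherwise it adds e to Y if $w\cdot g(e\mid Y)\ge2v\,c(e)$. It returns Y as soon as $g(Y)\ge v$.

> **Algorithm 2: TwoStream**
>
> Run the following steps in parallel, and return the best feasible candidate.
>
> 1. Run the algorithm of Theorem 4.2 with two passes, accuracy $\delta$ and budget $1-\delta$. Its output and all singletons are candidates.
> 2. In pass 1, find the cheapest element a with $f(a)\ge0.2$. In pass 2, every set $\{a,e\}$ is a candidate.
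> 3. For each scale $s\in\{1,\gamma,\dots,\gamma^{15}\}$, do the following.
>
>    **(a)** In pass 1, start with $Z=\emptyset$ and add e whenever $f(e\mid Z)\ge2c(e)/s$. Write $Z_e$ for this set just before e arrives, and Z for the final set. The set Z is a candidate.
>
>    **(b)** Set $\kappa=s/30$. Execute every plan that consists of at most 30 Picks with $l\le8$, each on an empty table with 15 slots. Add Z to S between the passes. All final realizations are candidates.
>
>    **(c)** For each multiple $t\in[0,1]$ of $\xi$, find in pass 1 the cheapest element $a_t$ among those e with $f(e\mid Z_e)\ge0.46$ and $f(Z_e)\ge t$. If $f(a_t)<0.53$, run Sieve$(f(\cdot\mid a_t),\,0.53-f(a_t),\,1-c(a_t))$ in pass 2. If it returns Y, then $Y+a_t$ is a candidate.
>
>    **(d)** In pass 2, maintain the cheapest element a seen so far with $f(a\mid Z)\ge0.46$. Once a exists, run Sieve$(f,\,0.07,\,\min\{1-c(a),\xi s/2\})$. If it returns Y, then $Y+a$ is a candidate.

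A step that needs a nonexistent element is skipped. Keeping the cheapest element of a given value is a device from [8, 11].

### 5.2 Theoretical Analysis

We first describe the optima to which Corollary 4.3 does not apply.

**Lemma 5.1.** *Either O contains 16 disjoint subsets of cost at least $\delta$ each, or there are a scale s and a partition $O=H\cup T$ such that $|H|\le15$, every element of H costs at least s, and $c(T)\le\xi s/2$.*

Until Theorem 5.6 we fix such s, H and T. The threshold in Step 3(a) and the bound $f\le1$ give $c(Z)\le s/2$. Every $e\notin Z$ has $f(e\mid Z)<2c(e)/s$, so

$$f(W\mid Z)\le\xi\quad\text{whenever }c(W)\le\xi s/2.\tag{2}$$

The same holds with $Z_e$ in place of Z if all of W precedes e. In particular, $f(H\cup Z)\ge1-\xi$.

Omitting one element of H pays both for Z and for all rounding of costs. A set that consists of Z and one proxy for each of at most $|H|-1$ elements of H costs at most

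$$s/2+(c(H)-s)+14\kappa\le1.\tag{3}$$

To compensate for the omission, we need proxies that still contribute after the rest of the optimum has been added. If all candidates in a Pick contributed little, the Pick would keep finding new value, and it would eventually find more than exists. The next lemma makes this quantitative.

**Lemma 5.2.** *Suppose that o has not yet arrived. Let W be any set, let $L\in\{2,\dots,8\}$, and put $X=F_x(o\mid W)$ and $r=F_x(W+o\mid\emptyset)$. Some Pick with $l\le L$ selects a proxy e for o with*

$$F_x(e\mid W)\ge\frac{2X}{L}-\frac{2r}{L(L+1)}-\xi.$$

When $|H|\ge4$, this allows each pass to close $4/13$ of the remaining gap while leaving one cell empty. Two passes then give $1-(9/13)^2=88/169$.

**Lemma 5.3.** *If $|H|\ge4$, Step 3(b) produces a feasible candidate of value at least $88/169-31\xi$.*

When H has two or three elements, either Z is valuable, or pass 1 finds a valuable element that pass 2 can extend.

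**Lemma 5.4.** *If $|H|\in\{2,3\}$, some feasible candidate has value at least $0.524$.*

When $|H|=1$, we must combine one expensive element with cheap ones under a residual budget of unknown scale. Steps 3(c) and 3(d) handle the parts of T that arrive before and after the expensive element.

**Lemma 5.5.** *If $|H|\le1$, some feasible candidate has value at least $0.53-\xi$.*

**Theorem 5.6.** *There is a deterministic two-pass algorithm that, on every SMKC instance, returns a set S with $c(S)\le B$ and $f(S)\ge0.52\,f(O)$. It uses $O(n)$ queries and $O(k)$ space, with absolute constants.*

*Proof.* Consider a normalized instance. In the first case of Lemma 5.1, Corollary 4.3 shows that Step 1 gives value at least $\frac{15}{16}(\frac59-\delta)>0.5206$. In the second case, Lemmas 5.3–5.5 give value at least $88/169-31\xi>0.5206$.

Algorithm 2 runs a constant number of processes, each making $O(1)$ queries per arrival. Step 1 uses $O(k)$ space. Every other process stores $O(1)$ elements in addition to a set Z or Y. These sets cost at most 1 (for Y, see Appendix A.7), so they have at most k elements.

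Finally, apply Lemma 3.1 with $\epsilon=10^{-4}$ and note that $0.9998\cdot0.5206>0.52$. □

## 6 Conclusion

Two passes are necessary and sufficient to beat $1/2$ for the SMKC problem in small space, and linear time is enough. With an arbitrarily small excess in cost, the whole tradeoff $\rho_p$ extends from unit costs to arbitrary costs. It remains open whether $5/9-\epsilon$ is achievable in two passes with the exact budget, and whether the constants can be made practical.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Scale the costs so that $B=1$. Let $\mathrm{OPT}_t$ be the optimal value on the first t elements.

**A running estimate.** Start with $\lambda=0$ and $A=\emptyset$. Add an arriving e to A if $f(e\mid A)\ge2\lambda c(e)$. If afterwards $f(A)\ge2\lambda$, close the current *phase* by setting $\lambda\leftarrow f(A)$ and $A\leftarrow\emptyset$. We claim that after t elements,

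$$\lambda/2\le\mathrm{OPT}_t\le6\lambda.$$

Before any insertion, A is empty or has value below $2\lambda$, and so it is feasible. Hence $|A|\le k+1$ and $f(A)\le2\,\mathrm{OPT}_t$ at all times. This gives the left inequality.

For the right inequality, let X be a feasible subset of the prefix. Its part $X_i$ in phase i satisfies $f(X_i)\le f(A_i)+2\lambda c(X_i)$, where $A_i$ is the last set of that phase. The values $f(A_i)$ of closed phases at least double each time, so they sum to at most $2\lambda$. The open phase has $f(A_i)\le2\lambda$. Summing over the phases gives $f(X)\le6\lambda$.

**The guesses.** For each $V=(1+\epsilon)^i$ with $i\in\mathbb Z$, start a copy of the algorithm on $\min\{f/V,1\}$ when $\epsilon V/6\le\lambda\le4V$ first holds. In every pass, the copy reads the suffix that begins with the element that triggered its start. Delete the copy if $\lambda>4V$. At most $O(\frac1\epsilon\log\frac1\epsilon)$ copies exist at once. We return their best output, or $\emptyset$ if there is no copy.

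Assume $f(O)>0$, and let V be the largest guess with $V\le(1-\epsilon)f(O)$. Then $V\ge\frac{1-\epsilon}{1+\epsilon}f(O)\ge f(O)/2$. By the claim, its copy is started and never deleted. The prefix it misses has optimal value below $\epsilon V$, so the part of O in its suffix has value at least V. Its instance is therefore normalized, and its output has value at least $\rho V\ge(1-2\epsilon)\rho f(O)$. □

### A.2 Proof of Lemma 4.1

**Pieces.** List O in arrival order and cut it into consecutive *pieces*. Each heavy element is a piece. Light elements are grouped into *runs*, and a run is closed when its cost reaches $\sigma$, when the next element of O is heavy, or when O ends. Every run costs at most $2\sigma$.

At most $1/\sigma$ pieces cost $\sigma$ or more. Every other piece is last or is followed by a heavy element. So there are at most $3/\sigma$ pieces.

**The instructions.** We process the pieces in order, maintaining a number $\ell\ge0$ that is initially 0. Let $\theta(\ell)$ be the least multiple of $\beta$ that is at least $\Lambda\ell+\beta$.

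- For a heavy element o, pick a proxy into the slot of o.
- For a run C, append Block$(\theta(\ell))$ as long as it would finish no later than the last element of C. After each such Block, with set A, increase $\ell$ by $p\,c(A)$. When the next Block would not finish in time, do not append it. Instead replace $\ell$ by $\max\{\ell-c(C),0\}$ and move to the next piece.

Whenever we turn to a piece, none of its elements has been read by the instructions appended so far.

**The potential.** Let $\Psi=\Lambda\ell^2/2$. Before its last insertion, the set A of a Block costs less than $\xi/\beta=\sigma$. So $u=p\,c(A)\le2p\sigma$, which means $\Lambda u/2\le\beta$. Therefore

$$p\,F_x(A\mid\emptyset)\ge\theta(\ell)\,u\ge\Lambda\ell u+\Lambda u^2/2.\tag{4}$$

The right side is the increase of $\Psi$. Since $F\le1$, we always have $\Psi\le p$, that is, $\ell\le\epsilon/2$. In particular $\theta(\ell)\le\Lambda\epsilon/2+2\beta\le\Lambda$, so all our Blocks are allowed.

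The total increase of $\ell$ equals its final value plus its total decrease, which is at most $\epsilon/2+c(O_{\rm light})$. This proves item 2. Item 1 holds by construction.

**The gap.** We bound the marginal of each piece with respect to the final table $x'$.

For a heavy o, inequality (1) and the definition of a proxy show that $F_{x'}(o\mid\emptyset)$ is at most $\xi$ plus p times the gain of its Pick.

For a run C, let y be the table after its Blocks, and let $\ell$ be the value just before the decrease. Let A be the set that the next Block would have collected up to and including the last element of C. That Block does not finish in time, so $F_y(A\mid\emptyset)<\xi$.

Every $o\in C$ is examined by this Block or by an earlier Block for C. Their thresholds are at most $\theta(\ell)$. Whether o is accepted or rejected, it follows that $F_y(o\mid A)\le\theta(\ell)c(o)$. With $w=c(C)$,

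$$F_{x'}(C\mid\emptyset)\le F_y(C\mid\emptyset)\le\xi+(\Lambda\ell+2\beta)w.$$

The decrease of $\Psi$ at this run is at least $\Lambda\ell w-\Lambda w^2/2\ge\Lambda\ell w-\beta w$. Thus $F_{x'}(C\mid\emptyset)$ is at most this decrease plus $3\beta w+\xi$.

By (4), the total decrease of $\Psi$ is at most p times the total gain of the Blocks. Summing over all pieces,

$$1-F(x')\le F_{x'}(O\mid\emptyset)\le p\,(F(x')-F(x))+3\beta+3\xi/\sigma.$$

The last two terms add up to $6\beta=\epsilon$. □

### A.3 Proof of Lemma 5.1

Suppose that the first alternative fails. Then at most 15 elements of O cost $\delta$ or more. The other elements cost less than $32\delta$ in total, since otherwise greedy grouping would give 16 sets with costs in $[\delta,2\delta)$.

One of the 16 intervals $[\gamma^{i+1},\gamma^i)$, $0\le i\le15$, therefore contains no cost of an element of O. Take $s=\gamma^i$ and $H=\{o\in O:c(o)\ge s\}$. Then

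$$c(T)\le15\gamma s+32\delta\le47\gamma s\le\xi s/2.\qquad\square$$

### A.4 Proof of Lemma 5.2

Round $c(o)$ up to obtain b. Define the thresholds successively: with $Q_i=\{e_1,\dots,e_i\}$, let $t_{i+1}$ be $F_x(o\mid Q_i)$ rounded down to a multiple of $\xi$. As long as o has not been found, it passes the next test. So each $e_i$ exists and is a proxy for o. Any $e_i$ can be selected by truncating the instruction at $l=i$.

If $e_i=o$ for some $i\le L$, select it. The claim then holds because $X\ge2X/L$.

Otherwise let $\eta=\max_{i\le L}F_x(e_i\mid W)$. For $0\le i<L$,

$$F_x(e_{i+1}\mid Q_i)+\xi\ \ge\ F_x(o\mid W\cup Q_i)\ \ge\ F_x(W+o)-F_x(W\cup Q_i)\ \ge\ X-i\eta.$$

Summing over i gives

$$LX-\tfrac{L(L-1)}2\eta-L\xi\ \le\ F_x(Q_L\mid\emptyset)\ \le\ F_x(W\cup Q_L\mid\emptyset)\ \le\ r-X+L\eta.$$

Hence $\frac{L(L+1)}2\eta\ge(L+1)X-r-L\xi$. Select the element that attains $\eta$. □

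### A.5 Proof of Lemma 5.3

Assign a slot to each element of H. The set Z does not depend on the plan, so we may use it to construct a plan, even for pass 1.

Consider a moment in either pass, with table x. Let $U\subseteq H$ consist of q elements that have not yet arrived and whose cells for this pass are empty. Call $a\in[0,1]$ *q-attainable* if, in every such situation, we can pick proxies for some elements of U into their own cells so that the resulting table $x'$ satisfies

$$F_{x'}(Z)\ge(1-a)F(x)+aF_x(U\cup Z)-q\xi.\tag{5}$$

Call a *q-attainable with a gap* if this can be done while leaving at least one of these q cells empty.

Put $r=F_x(U\cup Z\mid\emptyset)$, so that the right side of (5) is $F(x)+ar-q\xi$. If $r=0$, no pick is needed. We therefore assume $r>0$.

**A single pick.** Pick a proxy e for the $o\in U$ that maximizes $F_x(o\mid\emptyset)$. We have $r\le F_x(Z\mid\emptyset)+qF_x(o\mid\emptyset)$. By (1) and monotonicity,

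$$F_{x'}(Z)\ge\tfrac12\big(F_x(Z)+F_x(e)\big)\ge F(x)+\frac r{2q}-\xi.$$

So $1/2$ is 1-attainable, and $1/4$ is 2-attainable with a gap.

**The inductive step.** Let o be the first element of U to arrive. Put $W=(U\setminus\{o\})\cup Z$, and define $y\in[0,1]$ by $F_x(o\mid W)=yr$. Suppose that a is $(q-1)$-attainable. We have two options.

*Skip o.* Applying (5) to $U\setminus\{o\}$ gives the coefficient $a(1-y)$ of r and leaves a gap.

*Take o.* Pick a proxy e by Lemma 5.2, and let $x_1$ be the new table. Since $F_x(o\mid\emptyset)\ge yr$, inequality (1) gives

$$F(x_1)\ge F(x)+\tfrac12(yr-\xi),\qquad F_{x_1}(W)\ge F(x)+(1-y)r+\tfrac12F_x(e\mid W).$$

Now apply (5) to $x_1$ and $U\setminus\{o\}$. With total error at most $q\xi$, we obtain the coefficient

$$\phi_L(a,y)=a+\frac{1-3a}2\,y+a\max\Big\{0,\ \frac yL-\frac1{L(L+1)}\Big\}.$$

This option leaves a gap if a is $(q-1)$-attainable with a gap.

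**The values.**

- We have $\phi_2(1/2,y)\ge5/12$, so $5/12$ is 2-attainable.
- We have $\phi_3(5/12,y)\ge55/144+y/72$, so $55/144$ is 3-attainable.
- The value $0.293$ is 3-attainable with a gap. For $y\le0.295$, skipping gives at least $\frac5{12}\cdot0.705>0.293$. For larger y, taking gives
$$\phi_5(1/4,y)\ge\tfrac{29}{120}+\tfrac7{40}y>0.293.$$
- The value $4/13<0.3077$ is 4-attainable with a gap. For $y\le0.194$, skipping gives at least $\frac{55}{144}\cdot0.806>0.3078$. For larger y, taking gives
$$\phi_8(0.293,y)\ge0.293\cdot\tfrac{71}{72}+0.097125\,y>0.3077.$$
- If $a\le1/3$, then $\phi_L(a,y)\ge a$. So $4/13$ is q-attainable with a gap for every $q\ge4$.

**Two passes.** Use the last statement with $U=H$ in both passes. Recall that Z joins S between the passes, and that $F_x(H\cup Z)\ge1-\xi$ for every table x. The final table $x^*$ satisfies

$$F(x^*)\ge\big(1-(9/13)^2\big)(1-\xi)-30\xi\ge88/169-31\xi.$$

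**Rounding.** We show that some realization of value at least $F(x^*)$ takes nothing from one of the slots of H. By (3), such a realization is feasible.

The claim is immediate if one of these slots is entirely empty. Otherwise the two gaps lie in different slots, which hold one element each, say u and $u'$. Condition on the choices in all other slots, and let D be the union of S with the elements chosen there. The conditional expected value is

$$\tfrac14\big(f(D)+f(D+u)+f(D+u')+f(D+u+u')\big)\le\tfrac12\big(f(D+u)+f(D+u')\big).$$

This is a step of pipage rounding [3]. Both $D+u$ and $D+u'$ are realizations that omit a slot, and averaging over D proves the claim. □

### A.6 Proof of Lemma 5.4

In this proof all Picks have destination S. Suppose that $o',o''$ have not yet arrived. Picking a proxy for the one with the larger marginal raises the value of S to at least

$$\tfrac12\big(f(S)+f(S+o'+o'')\big)-\xi.\tag{6}$$

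Every plan below omits an element of H, so its result is feasible by (3).

**Case 1: $f(Z)\ge0.1$.** Do nothing in pass 1, so that pass 2 starts with $S=Z$. If $|H|=2$, apply (6) directly. If $|H|=3$, first pick a proxy for the earliest element o of H, and then apply (6) to the other two. Here we use $f(o\mid Z)+f(Z+o'+o'')\ge f(Z\cup H)$. In both situations the value is at least

$$\tfrac12\big(f(Z)+f(Z\cup H)\big)-2\xi>0.54.$$

In the remaining cases $f(Z)<0.1$, and so $f(H)\ge0.9-\xi$.

**Case 2: $|H|=3$.** Some $o\in H$ has $f(o)\ge0.29$. Put $W=(H\setminus\{o\})\cup Z$, $X=f(o\mid W)\le f(o)$ and $r=f(H\cup Z)\ge1-\xi$. In pass 1, pick a proxy e for o by Lemma 5.2 with $L=5$. In pass 2, apply (6) with $S=Z+e$ to the other two elements of H. The value is at least

$$\begin{aligned}
\tfrac12\big(f(e)+f(W)+f(e\mid W)\big)-\xi
&\ge\tfrac12\Big(f(o)+r-X+\tfrac25X-\tfrac1{15}r\Big)-2\xi\\
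&\ge\tfrac12\Big(\tfrac{14}{15}r+\tfrac25f(o)\Big)-2\xi\ >\ 0.524.
\end{aligned}$$

**Case 3: $H=\{o,o'\}$ with $c(o)\le c(o')$.** If $f(o)<0.2$, the singleton $o'$ has value above $0.69$. Otherwise the element a of Step 2 has $c(a)\le c(o)$. Both $\{a,o\}$ and $\{a,o'\}$ are then feasible candidates, and

$$f(\{a,o\})+f(\{a,o'\})\ge f(a)+f(H)\ge1.1-\xi.$$

One of them has value above $0.54$. □

### A.7 Proof of Lemma 5.5

We first record two properties of Sieve$(g,v,w)$.

**(i) Its set always costs at most the current allowance.** This is clear for a returned singleton. Otherwise $g(Y)<2v$ at all times, and each inserted e costs at most $w\,g(e\mid Y)/(2v)$. Summing gives $c(Y)\le w$, because the allowance never decreases.

**(ii) It returns a set if it reads a set W with $g(W)>3v$ while its allowance is at least $c(W)$.** Suppose that it does not return, so that the final Y has $g(Y)<v$. Every rejected $e\in W$ has $c(e)>0$ and $g(e\mid Y)\le2v\,c(e)/c(W)$. Hence $g(W)\le g(Y)+2v<3v$, a contradiction.

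If $H=\emptyset$, then $f(Z)\ge1-\xi$. So let $H=\{o\}$. We may assume that Z and all singletons have value below $0.53$. Then $f(o\mid Z)\ge0.46$ and $f(T)\ge0.47$. Let $T^-$ and $T^+$ be the parts of T that arrive before and after o. One of them has value at least $0.235$.

**Case 1: $f(T^+)\ge0.235$.** Once o has arrived in pass 2, the element a of Step 3(d) exists and $c(a)\le c(o)$. From then on the allowance is at least $c(T)$. Since $0.235>3\cdot0.07$, property (ii) shows that Sieve returns a set Y.

By (i), $Y+a$ is feasible and $c(Y)\le\xi s/2$. By (2),

$$f(a\mid Y)\ge f(a\mid Z\cup Y)\ge f(a\mid Z)-f(Y\mid Z)\ge0.46-\xi.$$

Thus $f(Y+a)\ge0.53-\xi$.

**Case 2: $f(T^-)\ge0.235$.** Let t be $f(Z_o)$ rounded down to a multiple of $\xi$. The element o qualifies for t in Step 3(c), so $a=a_t$ exists and $c(a)\le c(o)$.

The sets $Z_a$ and $Z_o$ are nested. If $Z_o\subseteq Z_a$, then $f(a\mid Z_o)\ge0.46$. Otherwise $Z_a\subseteq Z_o$ and $f(Z_o)-f(Z_a)\le\xi$. In both situations $f(a\mid Z_o)\ge0.46-\xi$.

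By (2) for $Z_o$,

$$f(a\mid T^-)\ge f(a\mid Z_o)-f(T^-\mid Z_o)\ge0.46-2\xi.$$

Hence $f(T^-+a)>0.69$. Since $f(a)\ge0.46$, the target $v=0.53-f(a)$ lies in $(0,0.07]$, and so

$$f(T^-\mid a)>v+0.16>3v.$$

The allowance $1-c(a)$ is at least $c(T^-)$. By (i) and (ii), Sieve returns a set Y such that $Y+a$ is feasible and $f(Y+a)\ge0.53$. □
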